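# Rate and consistency of ICE mixture model selection: A short proof by integration by parts

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Integrated Cumulative Error (ICE) criterion of Vandekerkhove, Padbidri and McDowell chooses among finitely many univariate mixture models fitted by quasi-maximum likelihood. Their main theorem says that the ICE statistic converges at the rate $\sqrt n$ in probability and that the resulting choice is consistent. We give a short proof of this theorem under two of its hypotheses: White's regularity conditions, and continuously differentiable component distribution functions with uniformly bounded parameter gradients. One integration by parts replaces the coupling argument of the original proof, and the assumption on the simulation mechanism becomes unnecessary.

**AMS 2000 subject classifications:** Primary 62G20; secondary 62G30, 62F12.

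**Keywords and phrases:** Koksma inequality, mixture, model selection, probability distance, quasi-maximum likelihood.

**Contents**

1. Introduction
2. Problem and methodology
3. Assumptions and asymptotic results
4. Summary and conclusions

Appendix A. Proofs

Appendix B. Supplementary materials

References

## 1. Introduction

An analyst who fits mixtures to univariate data must often compare candidates built from different families, such as Normal and Gumbel components. When only the number of components is in question, penalized likelihood is available, see Keribin [1]. For non-nested models, see Vuong [2] for likelihood ratio tests, Brück et al. [3] for tests based on the maximum mean discrepancy, and Tsao [4] for selection by unpenalized likelihood. Vandekerkhove, Padbidri and McDowell [5] rank the candidates by the ICE distance. This is a weighted $L^1$ distance between cumulative distribution functions (cdfs), related to the $L^1$ Cramér–von Mises statistic of Schmid and Trede [6]. Their main result, Theorem 2 of [5], gives the $\sqrt n$ rate of the ICE statistic and the consistency of the selected model.

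The difficulty in that theorem is that the statistic averages over points simulated from the fitted models. These points depend on the data, and their law changes with $n$. The proof in [5], the only one we know, couples each simulated sample with two auxiliary samples and splits its contribution into five terms. Changes of component and displacements of the points are then controlled separately by conditional Chebyshev inequalities. This requires a Lipschitz simulation mechanism and a uniform bound on the derivative of the integrand.

Our aim is to show that all these steps can be omitted. The absolute difference of two cdfs has total variation at most $2$. Its integral against a probability measure therefore changes by at most twice the Kolmogorov distance when that measure is changed. Only the empirical cdf of the simulated points matters, and no pairing of points is needed.

The tool is classical. It is the integration by parts behind the inequality of Koksma [7], see Aistleitner and Dick [8] for general measures, and it is also standard for Wilcoxon-type functionals, see van der Vaart [9], Chapter 20. Our contribution is its application to the ICE statistic. We quote two probabilistic results, both already used in [5]: Kolmogorov's theorem on the empirical cdf [10], and White's theorem on the quasi-maximum likelihood estimator (QMLE) [11]. No result proved in [5] is used.

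Section 2 defines the criterion and Section 3 states the results, which are commented on in Section 4. Appendix A contains the complete proofs. Appendix B states the two quoted theorems and White's conditions.

## 2. Problem and methodology

The setting is that of [5]. The data $X=(X_1,\dots,X_n)$ are iid with density $f_0$ and cdf $F_0$ on $\mathbb R$. The candidate with label $j\in\mathcal J:=\{1,\dots,J\}$ has cdf

$$
F_j(x,\vartheta)=\sum_{k=1}^{K_j}\pi_k\,H_{j,k}(x,\theta_k),\qquad \vartheta=(\pi_1,\dots,\pi_{K_j-1};\theta_1,\dots,\theta_{K_j})\in\Theta_j, \tag{1}
$$

and density $f_j(x,\vartheta)$. The weights are positive and sum to one, which determines $\pi_{K_j}$. Each $H_{j,k}(\cdot,\theta)$ is an absolutely continuous cdf, indexed by $\theta$ in a Euclidean parameter set $\Phi_{j,k}$.

Let $\vartheta_{j,*}$ minimize the Kullback–Leibler divergence $\mathcal K(f_0,f_j(\cdot,\vartheta))$ over $\Theta_j$, and let $\hat\vartheta_j$ be the QMLE. Write

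$$
f_{j,*}:=f_j(\cdot,\vartheta_{j,*}),\qquad F_{j,*}:=F_j(\cdot,\vartheta_{j,*}),\qquad \hat F_j:=F_j(\cdot,\hat\vartheta_j).
$$

For the label $0$ we put $f_{0,*}:=f_0$ and $F_{0,*}:=\hat F_0:=F_0$.

**The distance.** On $\mathcal M_*:=\{f_{0,*},\dots,f_{J,*}\}$, with densities identified when equal almost everywhere, define

$$
ICE(f_{j,*},f_{l,*}):=\int_{\mathbb R}|F_{j,*}-F_{l,*}|\,dG,\qquad G:=\frac1{J+1}\sum_{m=0}^JF_{m,*}. \tag{2}
$$

We abbreviate $ICE_j:=ICE(f_{j,*},f_0)$, and denote by $\mathcal J_*$ the set of labels minimizing $ICE_j$ over $\mathcal J$.

**The statistic.** For each $l\in\mathcal J$, draw $Y_l=(Y_{l,1},\dots,Y_{l,n})$ so that, conditionally on $X$, it is an iid sample from $\hat F_l$. Put $Y_0:=X$. Let $\bar F_l$ be the empirical cdf of $Y_l$, and let $\bar G:=(J+1)^{-1}\sum_{l=0}^J\bar F_l$. The ICE statistic is

$$
\widehat{ICE}_j:=\frac1{n(J+1)}\sum_{l=0}^J\sum_{i=1}^n\big|\hat F_j(Y_{l,i})-\bar F_0(Y_{l,i})\big|
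=\int_{\mathbb R}|\hat F_j-\bar F_0|\,d\bar G. \tag{3}
$$

The selected label $\hat\jmath$ is any measurable minimizer of $\widehat{ICE}_j$ over $\mathcal J$. Two situations are distinguished in [5].

**Assumption (S1).** Every candidate is misspecified: $\mathcal K(f_0,f_{j,*})>0$ for each $j\in\mathcal J$.

**Assumption (S2).** Exactly one label $j_0\in\mathcal J$ satisfies $\mathcal K(f_0,f_{j_0,*})=0$.

**Discussion.** Two conventions of [5] need a word.

First, its display (5) has a factor $1/2$ in front of the integral (2). That factor is absent from its statistic (8) and from its proof. Distance and statistic must be normalized alike for one to converge to the other, so we omit the factor from both. Including it in both would change neither the rate nor the minimizers.

Second, [5] speaks of *the* minimizer $j_*$ of $ICE_j$, and its proof uses uniqueness. We work with the set $\mathcal J_*$, which also covers ties.

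## 3. Assumptions and asymptotic results

We write $\|\cdot\|_\infty$ for the supremum norm on $\mathbb R$ and $\|\cdot\|$ for the $\ell^1$ norm of a vector. Besides White's conditions (A1–6), listed in Appendix B, we keep the following assumption of [5].

**Assumption (R).** For all $j,k,x$, the map $\theta\mapsto H_{j,k}(x,\theta)$ is continuously differentiable on $\Phi_{j,k}$. There is a constant $M>1$ such that $\|\nabla_\theta H_{j,k}(x,\theta)\|\le M$ for all $j,k,x,\theta$.

The first theorem is deterministic and uses neither (R) nor (A1–6), once the parameters $\vartheta_{j,*}$ and $\hat\vartheta_j$ are given.

**Theorem 1.** *i) For all $j,l\in\{0,\dots,J\}$,*

$$
\|F_{j,*}-F_{l,*}\|_\infty^2\le 2(J+1)\,ICE(f_{j,*},f_{l,*}). \tag{4}
$$

*In particular, $ICE$ is a distance on $\mathcal M_*$.*

*ii) For every $j\in\mathcal J$ and every realization of the samples,*

$$
\big|\widehat{ICE}_j-ICE_j\big|\le\|\hat F_j-F_{j,*}\|_\infty+\|\bar F_0-F_0\|_\infty+2\|\bar G-G\|_\infty. \tag{5}
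$$

The second theorem is the main result of [5], with fewer hypotheses.

**Theorem 2.** *Suppose that (R) holds and that every candidate satisfies (A1–6).*

*i) We have*

$$
\sqrt n\,\max_{j\in\mathcal J}\big|\widehat{ICE}_j-ICE_j\big|=O_P(1).
$$

*ii) We have $P(\hat\jmath\in\mathcal J_*)\to1$ as $n\to\infty$. In particular, under (S1) with a unique minimizer $j_*$, we have $P(\hat\jmath=j_*)\to1$.*

*iii) Under (S2), we have $P(\hat\jmath=j_0)\to1$ as $n\to\infty$.*

The statement in [5] also assumes that the models are non-nested (its assumption (NN)) and that the components can be simulated by analytic maps that are Lipschitz in the parameter (its assumption (G)). Neither is used in Appendix A.

## 4. Summary and conclusions

Both the rate and the positivity of the distance come from one observation: the derivative of $|F_{j,*}-F_{l,*}|$ is dominated by the sum of the two densities. Inequality (5) then reduces the error of the statistic to a fitting error and a sampling error, each measured in the Kolmogorov distance.

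The proof uses (R), (A1–6) and the mixture structure only to bound the fitting error. Theorem 2 i) and ii) therefore hold for any continuous fitted cdfs $\hat F_j$ satisfying $\|\hat F_j-F_{j,*}\|_\infty=O_P(n^{-1/2})$ for some fixed absolutely continuous cdfs $F_{j,*}$. No independence between the samples $Y_1,\dots,Y_J$ is required.

## Appendix A. Proofs

*Proof of Theorem 1.* Let $\Psi:=|F_{j,*}-F_{l,*}|$. For $a<b$, the triangle inequality gives $|\Psi(b)-\Psi(a)|\le\int_a^b(f_{j,*}+f_{l,*})\,dt$. Hence $\Psi$ is absolutely continuous, and since it vanishes at $-\infty$,

$$
\Psi(x)=\int_{-\infty}^x\Psi'(t)\,dt,\qquad |\Psi'|\le f_{j,*}+f_{l,*}\quad\text{a.e.} \tag{6}
$$

i) We may assume $j\ne l$, so that $f_{j,*}+f_{l,*}$ is at most $J+1$ times the density of $G$. As in the usual proof of the one-dimensional Sobolev inequality, (6) gives, for every $x$,

$$
\Psi(x)^2=2\int_{-\infty}^x\Psi\Psi'\,dt\le2(J+1)\int_{\mathbb R}\Psi\,dG.
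$$

This is (4), so $ICE$ vanishes only on pairs of equal laws. Symmetry and the triangle inequality are those of $L^1(dG)$.

ii) Take $l=0$. By (6) and Fubini's theorem, every cdf $Q$ satisfies $\int\Psi\,dQ=\int\Psi'(t)(1-Q(t))\,dt$. Atoms of $Q$ play no role here, since they form a Lebesgue-null set. Applying this to $\bar G$ and $G$, and using $\int|\Psi'|\,dt\le2$, we get

$$
\Big|\int\Psi\,d\bar G-ICE_j\Big|=\Big|\int\Psi'\,(G-\bar G)\,dt\Big|\le2\|\bar G-G\|_\infty.
$$

At every point, the integrand in (3) differs from $\Psi$ by at most $\|\hat F_j-F_{j,*}\|_\infty+\|\bar F_0-F_0\|_\infty$. The same bound thus holds for $|\widehat{ICE}_j-\int\Psi\,d\bar G|$. Adding the two bounds gives (5). □

*Proof of Theorem 2.* i) Define the fitting error and the sampling error by

$$
\delta_n:=\max_{j\in\mathcal J}\|\hat F_j-F_{j,*}\|_\infty,\qquad \varepsilon_n:=\max_{0\le l\le J}\|\bar F_l-\hat F_l\|_\infty.
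$$

Since $\|\bar G-G\|_\infty\le\delta_n+\varepsilon_n$, inequality (5) yields

$$
e_n:=\max_{j\in\mathcal J}\big|\widehat{ICE}_j-ICE_j\big|\le3(\delta_n+\varepsilon_n). \tag{7}
$$

*Term $\varepsilon_n$.* Fix $l\in\mathcal J$. Given $X$, the sample $Y_l$ is iid with the continuous cdf $\hat F_l$. By Kolmogorov's theorem (Section B.2), the conditional law of $\sqrt n\|\bar F_l-\hat F_l\|_\infty$ is a law $\mu_n$ that does not depend on $X$. So $\mu_n$ is also its unconditional law. The theorem applies directly for $l=0$. The sequence $(\mu_n)$ is tight and $J$ is fixed, so $\varepsilon_n=O_P(n^{-1/2})$.

*Term $\delta_n$.* By (A6), $\Theta_j$ contains an open ball $V_j$ centered at $\vartheta_{j,*}$. On $V_j$, the partial derivatives of (1) are $H_{j,k}-H_{j,K_j}$ for the weights, and the coordinates of $\pi_k\nabla_\theta H_{j,k}$ for the other parameters. By (R), they are continuous in $\vartheta$ and bounded by $M$ in absolute value. The mean value theorem gives

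$$
\|\hat F_j-F_{j,*}\|_\infty\le M\|\hat\vartheta_j-\vartheta_{j,*}\|\qquad\text{whenever }\hat\vartheta_j\in V_j.
$$

By White's theorem (Section B.1), the right side is $O_P(n^{-1/2})$ and $P(\hat\vartheta_j\in V_j)\to1$. Hence $\delta_n=O_P(n^{-1/2})$, and i) follows from (7).

ii) There is nothing to prove if $\mathcal J_*=\mathcal J$. Otherwise fix $j_*\in\mathcal J_*$ and put $\Delta:=\min_{j\notin\mathcal J_*}ICE_j-ICE_{j_*}>0$. By the definition of $\hat\jmath$,

$$
ICE_{\hat\jmath}\le\widehat{ICE}_{\hat\jmath}+e_n\le\widehat{ICE}_{j_*}+e_n\le ICE_{j_*}+2e_n.
$$

Thus $P(\hat\jmath\notin\mathcal J_*)\le P(2e_n\ge\Delta)$, which tends to $0$ by i).

iii) The Kullback–Leibler divergence vanishes exactly when the two laws agree. So under (S2), $F_{j,*}=F_0$ if and only if $j=j_0$. Then $ICE_{j_0}=0$, while (4) gives $ICE_j>0$ for the other labels in $\mathcal J$. Hence $\mathcal J_*=\{j_0\}$, and ii) applies. □

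## Appendix B. Supplementary materials

### B.1. The QMLE in a possibly misspecified model

We drop the label $j$ and put $\ell(x,\vartheta):=\log f(x,\vartheta)$. A QMLE is a maximizer $\hat\vartheta$ of $\sum_{i=1}^n\ell(X_i,\vartheta)$ over $\Theta$. A family of functions indexed by $\vartheta$ is called *dominated* if one $F_0$-integrable function bounds all of them in absolute value. The conditions of White [11], adopted in [5], are the following.

**Assumption (A1).** The observations are iid with Lebesgue density $f_0$.

**Assumption (A2).** The set $\Theta\subset\mathbb R^p$ is compact. The density $f(x,\vartheta)$ is measurable in $x$ and continuous in $\vartheta$.

**Assumption (A3).** The expectation $E\log f_0(X_1)$ exists, $\ell$ is dominated, and $\vartheta\mapsto\mathcal K(f_0,f(\cdot,\vartheta))$ has a unique minimizer $\vartheta_*$.

**Assumption (A4).** The gradient $\nabla_\vartheta\ell$ is measurable in $x$ and continuously differentiable in $\vartheta$.

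**Assumption (A5).** The entries of $\nabla^2_\vartheta\ell$ and of $\nabla_\vartheta\ell\,(\nabla_\vartheta\ell)^T$ are dominated. The expectations of these matrices under $F_0$ are denoted by $A(\vartheta)$ and $B(\vartheta)$, respectively.

**Assumption (A6).** The point $\vartheta_*$ is interior to $\Theta$, the matrix $B(\vartheta_*)$ is invertible, and $A$ has constant rank near $\vartheta_*$.

**White's theorem** ([11], Theorems 2.1 and 3.2). *Under (A1–6), a measurable QMLE exists, and $\sqrt n(\hat\vartheta-\vartheta_*)$ converges in law to a centered Normal vector with covariance $A(\vartheta_*)^{-1}B(\vartheta_*)A(\vartheta_*)^{-1}$.*

### B.2. The empirical cdf

**Kolmogorov's theorem** ([10]; see also [9], Chapter 19). *Let $\bar F$ be the empirical cdf of $n$ iid variables with a continuous cdf $F$. The law $\mu_n$ of $\sqrt n\|\bar F-F\|_\infty$ does not depend on $F$, and $\mu_n$ converges weakly to a probability law on $[0,\infty)$.*

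From both theorems, only tightness is used in place of the limit law.

## References

[1] KERIBIN, C. (2000). Consistent estimation of the order of mixture models. *Sankhyā Ser. A*, **62**, 49–66.

[2] VUONG, Q. H. (1989). Likelihood ratio tests for model selection and non-nested hypotheses. *Econometrica*, **57**, 307–333.

[3] BRÜCK, F., FERMANIAN, J.-D. and MIN, A. (2023). Distribution free tests for model selection based on maximum mean discrepancy with estimated parameters. arXiv:2305.07549.

[4] TSAO, M. (2026). Maximum likelihood criterion for non-nested model selection. arXiv:2606.22403.

[5] VANDEKERKHOVE, P., PADBIDRI, J. M. and MCDOWELL, D. L. (2014). Integrated Cumulative Error (ICE) distance for non-nested mixture model selection: Application to extreme values in metal fatigue problems. *Electron. J. Statist.*, **8**, 3141–3175.

[6] SCHMID, F. and TREDE, M. (1996). An $L_1$-variant of the Cramér–von Mises test. *Statist. Probab. Lett.*, **26**, 91–96.

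[7] KOKSMA, J. F. (1942). A general theorem from the theory of uniform distribution modulo 1 (in Dutch). *Mathematica B (Zutphen)*, **11**, 7–11.

[8] AISTLEITNER, C. and DICK, J. (2015). Functions of bounded variation, signed measures, and a general Koksma–Hlawka inequality. *Acta Arith.*, **167**, 143–171.

[9] VAN DER VAART, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press, Cambridge.

[10] KOLMOGOROV, A. N. (1933). Sulla determinazione empirica di una legge di distribuzione. *Giorn. Ist. Ital. Attuari*, **4**, 83–91.

[11] WHITE, H. (1982). Maximum likelihood estimation of misspecified models. *Econometrica*, **50**, 1–25.
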